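\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fP}{\mathbb{P}}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\ellhat}{\widehat{\ell}}
\newcommand{\wtilde}{\widetilde{w}}
\newcommand{\Lstar}{L^\star}
\newcommand{\Dev}{\text{\normalfont\scshape Deviation}}
\newcommand{\RT}{\text{\normalfont\scshape Reg-Term}}
\newcommand{\scrible}{\textsc{SCRiBLe}}
\DeclareMathOperator*{\argmin}{argmin}

\title{No cones, no peeling: a short proof of high-probability\\
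small-loss regret for adversarial linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lee, Luo, Wei and Zhang (2020), which
says that \scrible{} with increasing learning rates has high-probability $\sqrt{T}$
and small-loss regret on every convex body, against oblivious and adaptive
adversaries. We keep their algorithm. The proof uses three textbook facts about
barriers and a single scalar martingale, and it needs neither normal barriers nor
their strengthened Freedman inequality. It also improves the leading term by a
factor $\sqrt d$.

The additive term of their small-loss bound requires a correction. We prove it as
stated when the barrier parameter $\nu$ is $\order(d)$. For larger $\nu$ our bound has
an extra term quadratic in $\nu$, and an example shows that such a term cannot be
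removed.
\end{abstract}

\section{Introduction}

In adversarial linear bandits, a learner repeatedly picks a point of a convex body
$\Omega\subset\fR^d$ and sees only its own loss. Given a $\nu$-self-concordant barrier
for $\Omega$, the \scrible{} algorithm~\cite{AHR} efficiently achieves expected regret
of order $\sqrt T$. Whether an efficient method could do this with high probability
was left open in~\cite{Bartlett,AR}. Lee, Luo, Wei and Zhang~\cite{LLWZ} settled the
question by occasionally raising the learning rate. Their main theorem
\cite[Theorem~3.1]{LLWZ} states that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\Reg=\otil\big(d^2\nu\sqrt{T\iota_0}+d^2\nu\iota_0\big),\qquad
\iota_0=\begin{cases}\ln(1/\delta)&\text{(oblivious adversary)},\\
d\ln(1/\delta)&\text{(adaptive adversary)},\end{cases}
\end{equation}
and that for nonnegative losses the loss $\Lstar$ of the best action may be written
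in place of $T$. Their analysis takes place in a cone over $\Omega$. It consists of a
strengthened Freedman inequality, proved by peeling over both range and variance,
seven quoted facts about barriers, eight further lemmas, and a discretization of
$\Omega$.

In this work we analyze the same algorithm with three quoted facts and four short
lemmas. The shorter argument also gives more. First, $d^2$ in the leading term becomes
$d^{3/2}$. Second, the learning rate is fixed before play, whereas the small-loss proof
in~\cite{LLWZ} tunes it using the learner's own final loss. Third, we repair the
additive term of the small-loss bound, which is false as printed when $\nu$ is much
larger than $d$.

\paragraph{Techniques.}
Two ideas are taken from~\cite{LLWZ}: an increase of the learning rate creates a
negative term that pays for the estimation error, and a determinant bounds the number
of increases. The rest of their proof is replaced as follows.
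\begin{itemize}
\item Summation by parts gives the concentration bound in a few lines, without peeling.
\item Centering the error at the current iterate removes the quantity that normal
barriers were introduced to control. We never use that the lifted function is
self-concordant.
\item One inequality for the Bregman divergence gives both the stability bound and the
negative term.
\item For nonnegative losses, the observed loss is always within $5\%$ of its
conditional mean. Hence the small-loss bound needs no second concentration argument.
\item Fubini's theorem replaces the discretization.
\end{itemize}

\paragraph{Related work.}
Increasing learning rates originate in~\cite{BLE,Corral}. The closest successor
of~\cite{LLWZ} is the work of Zimmert and Lattimore~\cite{ZL}, who also bound the local
distance to the comparator directly in $\fR^d$. They obtain $\otil(d^2\sqrt T)$ regret
in polynomial time, a better worst-case rate than ours. Their algorithm is a different
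one, with an added bias, and that guarantee is not a small-loss bound. Mayo~\cite{Mayo}
adapts the matrix test of~\cite{LLWZ} to get $\otil(\sqrt{dT})$ regret on the Euclidean
ball, and avoids nets by means of a vector martingale. Cheng, Hatano and
Takimoto~\cite{CHT25,CHT26} propose a simplified analysis with a constant learning
rate, and in~\cite{CHT26} without lifting. It covers neither adaptive adversaries nor
small losses. It also relies on a pathwise bound for the regret of the iterates on the
true losses, which we can justify only in expectation.

None of our tools is new in itself. Summation by parts against monotone weights is
classical~\cite{SS}. Ivgi, Hinder and Carmon~\cite{DoG} use it with random weights in
stochastic optimization, together with an induction that keeps the iterates bounded,
much like our last case in Appendix~\ref{app:together}. Measuring a shrunken copy of
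the domain around the optimum is familiar from universal portfolios~\cite{BK}. Our
Bregman inequality is the usual conjugate form of a bound in~\cite{Nesterov}.

\paragraph{Structure and notation.}
Section~\ref{sec:warm} presents the concentration bound on a simple example.
Section~\ref{sec:LB} describes the algorithm, the idea of the analysis, and the
results. The whole proof of the theorem is in Appendices~\ref{app:conc}
and~\ref{app:LB}. Appendix~\ref{app:extra} contains two complements on which that proof
does not depend. We do not revisit the theorems of~\cite{LLWZ} on multi-armed bandits
and MDPs.

We write $[n]=\{1,\dots,n\}$, $\|h\|_M=\sqrt{h^\top Mh}$ and
$D_f(u,w)=f(u)-f(w)-\inn{\nabla f(w),u-w}$. Symmetric matrices are identified with
their quadratic forms. The expectation $\E_t$ is conditional on everything before the
learner's draw in round $t$, including $\ell_t$. Quantities determined by this
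information are called predictable. In our results, $\otil$ hides only powers of
$\ln(\nu T)$. Throughout, $T\ge3$, $\nu\ge1$ and $\delta\in(0,1/2]$.

\section{Estimating one arm: a warm-up}\label{sec:warm}

Bandit estimators have a range that grows at random as the game proceeds. The
following form of Freedman's inequality~\cite{Freedman} lets the exponential parameter
shrink in response.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_T$ be square-integrable martingale differences. Let
$\lambda_1\ge\dots\ge\lambda_T>0$ be predictable with $\lambda_tX_t\le1$, and let
$\iota>0$. With probability at least $1-T^2e^{-\iota}$,
\[
\sum_{k\le t}X_k\le\sum_{k\le t}\lambda_k\E_k[X_k^2]+\frac{\iota}{\lambda_t}
\qquad\text{for all }t\in[T].
\]
\end{lemma}

To see how it is used, consider one arm of a multi-armed bandit, with losses
$\ell_t\in[0,1]$ and sampling probabilities $p_t$. Let $X_t$ be the error of its
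importance-weighted estimate, and let $\rho_t=\max_{k\le t}1/p_k$. Then $X_t\le\rho_t$
and $\E_t[X_t^2]\le\rho_t\ell_t$. Taking $\lambda_t=\lambda/\rho_t$ with $\lambda\le1$
bounds the total error by $\lambda\sum_t\ell_t+\rho_T\iota/\lambda$. This is linear in
$\rho_T$, so a negative multiple of $\rho_T$ in the regret bound can absorb it. The
same choice of $\lambda_t$ works for linear bandits.

\section{Adversarial linear bandits}\label{sec:LB}

In round $t\in[T]$ the adversary fixes $\ell_t\in\fR^d$ with $|\inn{w,\ell_t}|\le1$ on
$\Omega$. The learner then draws $\wtilde_t\in\Omega$ and observes
$y_t=\inn{\wtilde_t,\ell_t}$. An oblivious adversary fixes the whole sequence in
advance, while an adaptive one may use the past. Put
\[
L_t=\sum_{k\le t}y_k,\qquad L_t(u)=\sum_{k\le t}\inn{u,\ell_k},\qquad
\Lstar=\min_{u\in\Omega}L_T(u),\qquad \Reg=L_T-\Lstar .
\]

\paragraph{The algorithm.}
Let $\psi$ be a $\nu$-self-concordant barrier for $\Omega$, with minimizer $w_1$. Set
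\begin{gather*}
R=400\psi,\qquad \theta=400\nu,\qquad N=100d\ln(\nu T),\\
\Omega'=\big(1-\tfrac1T\big)\Omega+\tfrac1Tw_1,\qquad \Psi(w,b)=R(w/b)-2\theta\ln b .
\end{gather*}
Write $H_t=\nabla^2R(w_t)$, $\|\cdot\|_t=\|\cdot\|_{H_t}$ and
$Q_t=\nabla^2\Psi(w_t,1)$. The following is Algorithm~2 of~\cite{LLWZ}, written in
$d$ coordinates. Appendix~\ref{app:pre} checks that the two are identical.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} (Lee, Luo, Wei and Zhang). Start with $\eta_1=\eta$ and
$\calS_1=\{1\}$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $s_t$ uniformly from the unit sphere of $\fR^d$ and play
$\wtilde_t=w_t+H_t^{-1/2}s_t$.
\item Set $\ellhat_t=d\,y_tH_t^{1/2}s_t$ and
$w_{t+1}=\argmin_{w\in\Omega'}\{\eta_t\inn{w,\ellhat_t}+D_R(w,w_t)\}$.
\item If $Q_{t+1}\preceq\sum_{\tau\in\calS_t}Q_\tau$, keep $\calS_{t+1}=\calS_t$ and
$\eta_{t+1}=\eta_t$.\\
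Otherwise set $\calS_{t+1}=\calS_t\cup\{t+1\}$ and $\eta_{t+1}=e^{1/N}\eta_t$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Controlling the estimation error.}
We estimate the loss of a comparator $u$ by $y_t+\inn{u-w_t,\ellhat_t}$. The error of
this estimate is governed by $\|u-w_t\|_t$ alone, so there is no need to bound the
norms of $u$ and $w_t$ separately. Define
\begin{equation}\label{eq:rho}
r_t=\sqrt{\theta+\|u-w_t\|_t^2},\qquad \rho_t=\max_{k\le t}r_k .
\end{equation}
Lemma~\ref{lem:conc} bounds the total error by roughly $\rho_T\sqrt{dT\iota}$.

\paragraph{Controlling $\rho_T$.}
Each increase of the learning rate, at a time $\tau$, subtracts about
$D_R(u,w_\tau)/(N\eta)$ from the regret. By self-concordance, this divergence grows at
least linearly in $r_\tau$. The test in step~3 ensures that
$\rho_T\le3\sum_{\tau\in\calS_T}r_\tau$. So the error is absorbed once $1/\eta$ is of
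order $N\sqrt{dT\iota}$, which leads to the main result.

\begin{theorem}\label{thm:main}
Let $\iota=\ln(T^2/\delta)$ for an oblivious adversary and $\iota=\ln(T^{d+2}/\delta)$
for an adaptive one.
\begin{enumerate}
\item[(a)] For an explicit $\eta$ depending only on $d,\nu,T,\iota$, with probability at
least $1-\delta$ Algorithm~1 has
\[
\Reg=\otil\big(d^{3/2}\nu\sqrt{T\iota}+d^2\nu\iota\big).
\]
\item[(b)] Suppose that the losses are nonnegative on $\Omega$, and let $B\ge0$. For an
explicit $\eta$ depending also on $B$, with probability at least $1-\delta$, if
$\Lstar\le B$ then
\[
\Reg=\otil\big(d^{3/2}\nu\sqrt{B\iota}+d^2\nu+d\nu^2\iota\big).
\]
\end{enumerate}
\end{theorem}

Since $\iota=\otil(\iota_0)$, part (a) implies both cases of~\eqref{eq:old} for every
barrier. In part (b), tuning with $B=\Lstar$ gives the small-loss bound. When $\Lstar$
is unknown, or random because the adversary is adaptive, the usual restarts give the
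same bound with $\Lstar$ in place of $B$ (Appendix~\ref{app:restart}).

Part (b) implies the small-loss bound printed in~\cite{LLWZ} whenever
$\nu=\order(d)$, and every convex body has such a barrier~\cite[Theorem~2.5.1]{NN}. It
also does so for every $\nu$ once $\Lstar\ge\nu^2\iota/d^2$. In the remaining range our
term $d\nu^2\iota$ can exceed the printed one. However, the proof in~\cite{LLWZ} ends by
solving an inequality of the form $L_T-\Lstar\le\otil(d^2\nu\sqrt{L_T\iota_0})+\cdots$.
This yields the additive term $d^4\nu^2\iota_0$, which is always larger than ours. In
fact, the printed bound cannot hold for all $\nu$.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ such that the following holds for every large
integer $\nu$, with $d=1$ and $T=\nu^{16}$. For some interval $\Omega$ and some
$\nu$-self-concordant barrier, and for every $\eta>0$, there is a fixed sequence of
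nonnegative losses with $\Lstar=1$ on which Algorithm~1 has
$\fP(\Reg\ge\nu^2/5)\ge\nu^{-C}$.
\end{proposition}

For $\delta=\nu^{-C}/2$ the printed bound would be $\otil(\nu)$ on this example.
Theorem~\ref{thm:main}(b) gives the correct order, $\otil(\nu^2)$.

\section{Conclusions}

The guarantee of~\cite{LLWZ} follows from a comparison of two terms that are linear in
$\rho_T$: the estimation error, and the gain from raising the learning rate. The cone
serves only to define the test in step~3. We do not know whether the dependence on $d$
in Theorem~\ref{thm:main} is the best possible for this algorithm.

\appendix

\section{Details for Section~\ref{sec:warm}}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $Z_k=\lambda_kX_k-\lambda_k^2\E_k[X_k^2]$. Since $e^x\le1+x+x^2$ for $x\le1$, we have
$\E_k[e^{Z_k}]\le1$, and hence $\E[e^{Z_j+\dots+Z_t}]\le1$. By Markov's inequality and a
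union bound, with probability at least $1-T^2e^{-\iota}$ we have
$Z_j+\dots+Z_t\le\iota$ for all $j\le t\le T$. On this event, with $1/\lambda_0=0$,
\[
\sum_{k\le t}\frac{Z_k}{\lambda_k}
=\sum_{j\le t}\Big(\frac1{\lambda_j}-\frac1{\lambda_{j-1}}\Big)(Z_j+\dots+Z_t)
\le\frac{\iota}{\lambda_t}.\qedhere
\]
\end{proof}

\section{Details for Section~\ref{sec:LB}}\label{app:LB}

\subsection{Preliminaries}\label{app:pre}

\paragraph{Self-concordant barriers.}
A $\nu$-self-concordant barrier is a convex $C^3$ function $\psi$ on the interior of
$\Omega$ that tends to infinity at the boundary and satisfies
\[
|\nabla^3\psi(w)[h,h,h]|\le2\|h\|^3_{\nabla^2\psi(w)},\qquad
|\inn{\nabla\psi(w),h}|\le\sqrt\nu\,\|h\|_{\nabla^2\psi(w)} .
\]
Its Hessian is positive definite because $\Omega$ is bounded. Directly from the
definition, $R$ is a $\theta$-self-concordant barrier. We quote three facts, valid for
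every such barrier and all interior points $u,w$.
\begin{enumerate}
\item[(F1)] If $\|h\|_{\nabla^2\psi(w)}\le1$, then $w+h\in\Omega$
\cite[Theorem~2.1.1]{NN}.
\item[(F2)] $D_\psi(u,w)\ge x-\ln(1+x)$, where $x=\|u-w\|_{\nabla^2\psi(w)}$
\cite[Theorem~4.1.7]{Nesterov}.
\item[(F3)] If $w\in\Omega'$, then $\psi(w)-\psi(w_1)\le\nu\ln T$ and
$\|h\|_{\nabla^2\psi(w)}\le(1+3\nu)T\|h\|_{\nabla^2\psi(w_1)}$ for all $h$
\cite[Proposition~2.3.2]{NN}.
\end{enumerate}
Put $G=\theta\ln T$. As $\nabla R(w_1)=0$, (F3) gives $D_R(w,w_1)\le G$ on $\Omega'$.
For $a\in[0,\frac12]$ we have $\max_{x\ge0}\{ax-x+\ln(1+x)\}=-a-\ln(1-a)\le a^2$. So (F2),
applied to $R$, gives
\begin{equation}\label{eq:key}
a\|u-w_t\|_t\le D_R(u,w_t)+a^2\qquad(0\le a\le\tfrac12).
\end{equation}

\paragraph{The lifted Hessian.}
Let $(h,c)\in\fR^d\times\fR$ and $v=h-cw_t$. From
$\frac{w_t+\epsilon h}{1+\epsilon c}=w_t+\epsilon v-\epsilon^2cv+\order(\epsilon^3)$ we
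get
\[
Q_t(h,c)=\|v\|_t^2-2c\inn{\nabla R(w_t),v}+2\theta c^2 .
\]
The middle term has absolute value at most $2\sqrt\theta\,|c|\,\|v\|_t$. By the AM-GM
inequality,
\begin{equation}\label{eq:PQ}
\tfrac13P_t\preceq Q_t\preceq3P_t,\qquad\text{where}\quad
P_t(h,c)=\|h-cw_t\|_t^2+\theta c^2 .
\end{equation}

\paragraph{Identity of the two algorithms.}
In~\cite{LLWZ} one draws a uniform unit vector $\mathbf s$ orthogonal to
$Q_t^{-1/2}e_{d+1}$, plays $(w_t,1)+Q_t^{-1/2}\mathbf s$, and uses the estimator
$d\,y_tQ_t^{1/2}\mathbf s$. The upper left block of $Q_t$ is $H_t$. Hence
$s\mapsto\mathbf s=Q_t^{1/2}(H_t^{-1/2}s,0)$ is an isometry from $\fR^d$ onto that
hyperplane. Under this map the point played is $(\wtilde_t,1)$, and the first $d$
coordinates of the estimator are $\ellhat_t$. Their update is over $\Omega'\times\{1\}$,
where $\Psi$ equals $R$ and the last coordinate of the estimator adds only a constant.
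Step~3 is their test, unchanged.

\subsection{Proof of Theorem~\ref{thm:main}}

For $u\in\Omega'$, let $X_t=y_t+\inn{u-w_t,\ellhat_t}-\inn{u,\ell_t}$. Then
\begin{equation}\label{eq:decomp}
L_t-L_t(u)=\underbrace{\sum_{k\le t}X_k}_{\Dev_t}
+\underbrace{\sum_{k\le t}\inn{w_k-u,\ellhat_k}}_{\RT_t}.
\end{equation}
Both terms depend on $u$, as do $r_t$ and $\rho_t$ from~\eqref{eq:rho}. Let $m_t$ be the
largest value of $|y_t|$ over all choices of $s_t$. It is predictable, and $m_t\le1$ by
(F1). Put $V_t=\sum_{k\le t}m_k^2$.

\subsubsection{Bounding \textsc{Deviation}}

\begin{lemma}\label{lem:dev}
Fix $K\ge4d\iota$ and let $\beta=2\sqrt{dK\iota}$. With probability at least $1-\delta$,
there is $u\in\Omega'$ such that $L_T(u)\le\Lstar+4$ and
\begin{equation}\label{eq:dev}
\Dev_t\le\beta\rho_t\qquad\text{for every $t\in[T]$ with $V_t\le K$.}
\end{equation}
\end{lemma}

\begin{proof}
First fix $u\in\Omega'$. With $v=H_t^{1/2}(u-w_t)$ we have
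$X_t=y_t(1+d\inn{v,s_t})-\inn{u,\ell_t}$. Since $\E_t[s_t]=0$ and
$\E_t[s_ts_t^\top]=I/d$,
\[
\E_t[X_t]=0,\qquad
\E_t[X_t^2]\le m_t^2(1+d\|v\|_2^2)\le d\,m_t^2\rho_t^2,\qquad
|X_t|\le2+d\|v\|_2\le2d\rho_t .
\]
Apply Lemma~\ref{lem:conc} with $\lambda_t=\lambda/\rho_t$, where
$\lambda=\sqrt{\iota/(dK)}\le1/(2d)$. It gives
$\Dev_t\le(\lambda dV_t+\iota/\lambda)\rho_t$ for all $t$. So \eqref{eq:dev} fails with
probability at most $T^2e^{-\iota}$.

Let $u^\star$ be a best action and $u'=(1-\frac1T)u^\star+\frac1Tw_1\in\Omega'$, so that
$L_T(u')\le\Lstar+2$. Against an oblivious adversary $u'$ is deterministic, and we take
$u=u'$.

Against an adaptive adversary, let $W$ be the random set of $u\in\Omega'$
violating~\eqref{eq:dev}. By Fubini's theorem,
$\E[\vol W]\le\delta T^{-d}\vol\Omega'$. So with probability at least $1-\delta$ we have
$\vol W<T^{-d}\vol\Omega'$. In that case some point $u$ of
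$(1-\frac1T)u'+\frac1T\Omega'\subseteq\Omega'$ lies outside $W$, and this point has
$L_T(u)\le L_T(u')+2$.
\end{proof}

\subsubsection{Bounding \textsc{Reg-Term}}

This part is deterministic. We begin with the determinant argument of~\cite{LLWZ}.

\begin{lemma}\label{lem:count}
For every $\eta>0$, the learning rate is raised at most $N/2$ times. In particular,
$\eta\le\eta_t\le2\eta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:key}, $\|w_t-w_1\|_1\le2G+\frac12\le\theta T$. If $P_1(h,c)\le1$, then (F3)
and the triangle inequality give
$\|h-cw_t\|_t\le4\nu T(1+\sqrt\theta\,T)\le84(\nu T)^2$. Thus
$P_t\preceq85^2(\nu T)^4P_1$. By~\eqref{eq:PQ} and $T\ge3$,
\[
M_t:=\sum_{\tau\in\calS_t}Q_\tau\preceq9\cdot85^2(T+1)(\nu T)^4Q_1\preceq(\nu T)^{16}M_1 .
\]
At each increase, the positive definite matrix $M_t^{-1/2}Q_{t+1}M_t^{-1/2}$ has an
eigenvalue above $1$, so $\det M_{t+1}\ge2\det M_t$. The number of increases is
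therefore at most $16(d+1)\log_2(\nu T)\le N/2$.
\end{proof}

\begin{lemma}\label{lem:reg}
If $\eta\le1/(4d)$, then for all $u\in\Omega'$ and $t\in[T]$,
\[
\RT_t\le\frac{2G}{\eta}+2\eta d^2V_t-\frac{\rho_t}{12N\eta}-\frac{r_{t+1}}{4\eta}.
\]
\end{lemma}

\begin{proof}
Write $D_k=D_R(u,w_k)$. The first-order condition for $w_{k+1}$, and~\eqref{eq:key} with
$a=\eta_k\|\ellhat_k\|_{H_k^{-1}}=\eta_kd|y_k|\le\frac12$, give respectively
\begin{align*}
\eta_k\inn{w_{k+1}-u,\ellhat_k}&\le D_k-D_{k+1}-D_R(w_{k+1},w_k),\\
\eta_k\inn{w_k-w_{k+1},\ellhat_k}&\le D_R(w_{k+1},w_k)+\eta_k^2d^2y_k^2 .
\end{align*}
Add these, divide by $\eta_k$, and sum over $k\le t$. For
$\tau\in\calS_t\setminus\{1\}$ we have
$1/\eta_{\tau-1}-1/\eta_\tau=(e^{1/N}-1)/\eta_\tau\ge1/(2N\eta)$. Since $D_1\le G$, we
obtain
\begin{equation}\label{eq:omd}
\RT_t\le\frac G\eta+2\eta d^2V_t
-\frac1{2N\eta}\sum_{\tau\in\calS_t\setminus\{1\}}D_\tau-\frac{D_{t+1}}{2\eta}.
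\end{equation}
Now use~\eqref{eq:key} again, with $a=\frac12$:
\begin{equation}\label{eq:rD}
r_k\le\sqrt\theta+2D_k+\tfrac12\le2D_k+G .
\end{equation}
Step~3 ensures $Q_k\preceq\sum_{\tau\in\calS_t}Q_\tau$ for all $k\le t$. Evaluate this at
$(u,1)$ and note that $P_k(u,1)=r_k^2$. By~\eqref{eq:PQ} we get
$\rho_t^2\le9\sum_{\tau\in\calS_t}r_\tau^2$. As $|\calS_t|+2\le N$, it follows that
\[
\frac{\rho_t}3\le\sum_{\tau\in\calS_t}r_\tau
\le2\sum_{\tau\in\calS_t\setminus\{1\}}D_\tau+NG .
\]
Substitute this, and~\eqref{eq:rD} for $k=t+1$, into~\eqref{eq:omd}. Each substitution
costs $G/(4\eta)$.
\end{proof}

\subsubsection{Combining the two bounds}\label{app:together}

Fix $K\ge4d\iota$ and $\eta\le1/(4d)$. We work on the event of Lemma~\ref{lem:dev}, with
the point $u$ that it provides. By~\eqref{eq:decomp} and Lemma~\ref{lem:reg}, whenever
$V_t\le K$,
\begin{equation}\label{eq:master}
L_t-L_t(u)+\frac{\rho_t}{12N\eta}+\frac{r_{t+1}}{4\eta}
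\le\frac{2G}\eta+2\eta d^2K+\beta\rho_t .
\end{equation}
The choice $\eta=1/(12N\beta)$ is allowed, because $\beta\ge4d$. It cancels $\rho_t$, and
it makes $2\eta d^2K=d\beta/(24N\iota)\le\beta$. Let
$A=50GN\sqrt{d\iota}=\otil(d^{3/2}\nu\sqrt\iota)$. With this $\eta$, whenever $V_t\le K$,
\begin{equation}\label{eq:cancel}
L_t-L_t(u)+4\le24GN\beta+\beta+4\le A\sqrt K .
\end{equation}

\paragraph{Part (a).}
Take $K=T+4d\iota$ and $\eta=1/(12N\beta)$. Then $V_T\le K$, and~\eqref{eq:cancel} gives
$\Reg\le A\sqrt{T+4d\iota}$.

\paragraph{Part (b).}
Assume $\Lstar\le B$. By nonnegativity, $L_t(u)\le B+4$ for all $t$. Since $R=400\psi$,
(F1) shows that $w_t\pm20H_t^{-1/2}s\in\Omega$ for every unit vector $s$. The loss is
nonnegative at these points, so every possible value of $y_t$ lies between
$\frac{19}{20}\inn{w_t,\ell_t}$ and $\frac{21}{20}\inn{w_t,\ell_t}$. Hence
$m_t^2\le m_t\le2y_t$, and
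\begin{equation}\label{eq:boot}
V_1\le1,\qquad V_{t+1}\le2L_t+1 .
\end{equation}

\emph{Case $B\ge A^2$.} Take $K=9B$ and $\eta=1/(12N\beta)$. If $V_t\le K$,
then~\eqref{eq:cancel} gives $L_t\le B+3A\sqrt B\le4B$, and so $V_{t+1}\le K$
by~\eqref{eq:boot}. By induction $V_T\le K$, and~\eqref{eq:cancel} gives
$\Reg\le3A\sqrt B$.

\emph{Case $B<A^2$.} Here the term $r_{t+1}$ in~\eqref{eq:master} keeps $\rho_t$ bounded.
Take
\[
K=8B+600Gd^2+2^{18}G^2d\iota,\qquad \eta=32G/K\le1/(4d).
\]
Then $\beta\le K/(256G)$, $2G/\eta=K/16$, and $B+4+2\eta d^2K\le K/8$. Dividing
\eqref{eq:master} by $K$, we find that whenever $V_t\le K$,
\[
\frac{L_t}K+\frac{r_{t+1}}{128G}\le\frac3{16}+\frac{\rho_t}{256G}.
\]
Suppose that $V_t\le K$ and $\rho_t\le64G$. This holds for $t=1$, since $r_1\le3G$
by~\eqref{eq:rD}. The right side is then at most $7/16$, so $r_{t+1}\le64G$ and
$L_t\le7K/16$. By~\eqref{eq:boot}, $V_{t+1}\le K$. Induction gives $\Reg\le L_T\le K$.

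In the second case $B\le A\sqrt B$. So in both cases
\[
\Reg\le F(B):=8A\sqrt B+600Gd^2+2^{18}G^2d\iota ,
\]
which completes the proof of Theorem~\ref{thm:main}.\qed

\section{Complements on the small-loss bound}\label{app:extra}

\subsection{Tuning without knowledge of \texorpdfstring{$\Lstar$}{L*}}\label{app:restart}

We spell out the doubling trick suggested in~\cite{LLWZ}. In phase $j=0,1,\dots$, run a
fresh copy of Algorithm~1 with horizon $T$, bound $B=2^j$ and failure probability
$\delta/T^2$. End the phase as soon as the loss suffered in it exceeds $2^j+F(2^j)$.
Condition on the start of a phase, and for each $n\le T$ apply
Theorem~\ref{thm:main}(b) to that copy run on the next $n$ losses, padded with zeros.
By a union bound over $j$ and $n$, with probability at least $1-\delta$ its conclusion
holds for every phase.

If the best action of phase $j$ loses at most $2^j$ in that phase, then the regret of
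the phase is at most $F(2^j)$. The threshold is then not crossed, so this is the last
phase. Otherwise $2^j<\Lstar$, and the stopping rule bounds the regret of the phase by
$F(2^j)+1$. Thus every phase has $2^j\le\max\{1,2\Lstar\}$. Summing over the phases gives
$\Reg=\otil(d^{3/2}\nu\sqrt{\Lstar\iota}+d^2\nu+d\nu^2\iota)$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\Omega=[\nu^{-2},1]$ and $\psi(x)=-(\nu-1)\ln(x-\nu^{-2})-\ln(1-x)$. We use losses
$\ell_t\in[0,1]$ with $\sum_t\ell_t=\nu^2$, so that $\Lstar=1$. Put
$q_t=\nu+\psi'(w_t)$ and $\sigma_t=20w_t\sqrt{\psi''(w_t)}$. Then $q_1=\nu$, and
$q_{t+1}$ is the projection of
\begin{equation}\label{eq:dyn}
q_t-\frac{\eta_t\ell_t}{400}(1+\sigma_ts_t),\qquad s_t=\pm1,
\end{equation}
onto the interval $\nu+\psi'(\Omega')$, which contains $[\nu,T/2]$. By
Lemma~\ref{lem:count}, $\eta\le\eta_t\le2\eta$.

Suppose that $q_t\ge\nu/2$. The identity
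$(1-w_t)^{-1}=q_t-\nu+(\nu-1)/(w_t-\nu^{-2})$ shows first that $w_t=1-\order(1/\nu)$, and
then that $(1-w_t)^{-1}=q_t+\order(1)$. Also $\psi''(w_t)=(1-w_t)^{-2}+\order(\nu)$. So for
large $\nu$,
\begin{equation}\label{eq:high}
q_t\ge\nu/2\quad\Longrightarrow\quad 19q_t\le\sigma_t\le21q_t
\ \text{ and }\ \wtilde_t\ge\tfrac12 .
\end{equation}

\paragraph{The case $\eta>\nu^3$.}
Let $\ell_t=1$ for $t\le\nu^2$, and $\ell_t=0$ afterwards. We always have
$\sigma_t\ge20\sqrt{\nu-1}\ge2$. From $|\psi'|\le\sqrt{\nu\psi''}$ we also have
$\sigma_t\ge20\nu^{-5/2}|q_t-\nu|$. If $t<\nu^2$ and $s_t=-1$, the increment
in~\eqref{eq:dyn} is therefore at least $\nu^3\sigma_t/800\ge|q_t-\nu|$. Then
$q_{t+1}\ge\nu$, and $y_{t+1}\ge\frac12$ by~\eqref{eq:high}. With probability at least
$\frac12$, at least half of these signs are negative, and
$\Reg\ge(\nu^2-1)/4-1\ge\nu^2/5$.

\paragraph{The case $\eta\le\nu^3$.}
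Starting from $h_1=\nu$, define
\[
\ell_t=\min\Big\{1,\ \frac1{\eta h_t},\ \nu^2-\sum_{k<t}\ell_k\Big\},\qquad
g_t=\eta\ell_t\le\frac1{h_t},\qquad h_{t+1}=h_t+g_t .
\]
Then $h_t\le2\nu^5$, so the losses reach their total $\nu^2$ after $n\le3\nu^{10}$
rounds. Moreover, $\sum_{t\le n}h_t^{-2}=\order(\ln\nu)$. Indeed, round $n$ and the rounds
with $\ell_t=1$ contribute at most $2$ in all, and each other round has
$h_t^{-2}=h_{t+1}/h_t-1\le2\ln(h_{t+1}/h_t)$.

Let $Z_t=h_t/q_t$, so that $Z_1=1$. While $0<Z_t\le2$, \eqref{eq:high} applies.
Then~\eqref{eq:dyn} equals $q_t(1-\alpha_ts_t+\order(g_t/h_t))$ for a predictable
$\alpha_t\in[g_t/25,g_t]$. Note that $\alpha_t^2\le g_t/h_t$, and that the projection
never lowers a value below $T/2$. Therefore
\[
0<Z_{t+1}\le Z_t\big(1+\alpha_ts_t+c_0g_t/h_t\big)+4\nu^5/T
\]
for an absolute constant $c_0$.

Let $\fP'$ be the law under which $s_1,\dots,s_n$ are independent signs with means
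$-25c_0/h_t$. Under $\fP'$, the process $Z_t$, stopped when it first exceeds $2$, gains
at most $4\nu^{-11}$ per round in expectation. By Markov's inequality it exceeds $2$
within $n$ rounds with probability at most $(1+12/\nu)/2\le2/3$. So the event
$E=\{q_t\ge\nu/2\text{ for all }t\le n\}$ has $\fP'(E)\ge1/3$. By the Cauchy-Schwarz
inequality,
\[
\frac19\le\fP(E)\,\E\Big[\Big(\frac{d\fP'}{d\fP}\Big)^2\Big]
=\fP(E)\prod_{t\le n}\Big(1+\frac{(25c_0)^2}{h_t^2}\Big)
\le\fP(E)\,\nu^{\order(1)} .
\]
On $E$, \eqref{eq:high} gives $\Reg\ge\nu^2/2-1\ge\nu^2/5$.\qed

\end{document}
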